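# Data-informativity at finite model order: exact path-based conditions for a single module in a dynamic network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path-based conditions for data-informativity in dynamic networks count external signals and allow models of any order. An experiment that violates them may still determine a target module in a model set of finite order. We establish up to which order it does. The network has prescribed topology, orders and delays, generic coefficients, and persistently exciting external signals. We show that the covariance rank of a regressor, formed from signal windows with a common oldest sample, equals the number of vertex disjoint paths in the network unrolled in time. For a true system in the model set, this gives necessary and sufficient conditions for single module informativity in two situations: open-loop FIR models with a common largest lag, and strictly proper single-output closed-loop models with a common denominator and a white innovation that is uncorrelated with the other external signals. In the FIR case with equal lengths, either all orders are admissible, or exactly those up to a critical order that does not exceed the order of the network. Allocating the fewest excitation signals is NP-hard already for FIR models with three coefficients.

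## 1 Introduction

Identifying one module of a dynamic network requires a choice of the nodes to be excited. Since the dynamics are unknown at that stage, the choice is preferably based on the graph. The standard tool is the theorem that the generic rank of a transfer matrix equals a number of vertex disjoint paths [2,3]. It underlies the conditions for single module identifiability in [4] and the graphical informativity condition in [5].

Van den Hof, Shi, Fonken, Ramaswamy, Hjalmarsson and Dankers [1] showed that data-informativity for one target module requires excitation of only its input and of a disconnecting set. Their conditions are sufficient and make no use of the model order. They mention that spectrum conditions can be refined for finite order model sets, but do not develop this for their path-based results.

Such refinements can be substantial. A single feedback loop produces informative data without a reference signal if the controller order is high enough [6]. Multivariable extensions are given in [7], and the informativity of direct network identification experiments is analysed in [8]. Beyond the single loop, exact tests are rank tests on matrices that depend on the unknown system.

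The question addressed here is the following. *If an experiment violates the disconnecting set condition, up to which model order is it still informative for the target module, and can this order be read from the graph?*

It is natural to unroll the network in time and count disjoint paths. The results of [2,3] do not justify this, because the same coefficients recur at every time step. Poljak [9] showed that this repetition can lower the rank. For generic sparse pencils, Iwata and Shimizu [10] characterized the sums of the minimal indices, whereas our question depends on the individual indices. For polynomial matrices with given row degrees and no zero pattern, the generic indices are known [11].

We prove that no rank is lost when the network has generic rational dynamics of prescribed orders and delays, and the regressor windows have a common oldest sample. The resulting rule is simple. For FIR modules with $m$ coefficients, an external signal supplies $m$ units of excitation, each state of the network supplies one unit, and each node passes at most $m$ units. For large $m$ only the external signals matter, and the known path condition reappears.

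After an example in Section 2 and the setup in Section 3, the rank theorem and its open-loop consequence are given in Section 4. Section 5 expresses them on the original graph. Closed-loop identification is treated in Section 6, and further examples follow in Section 7. The longer proofs are in the Appendix.

## 2 A motivating example

One excited node $w_0$ drives three nodes $w_1,w_2,w_3$ through generic strictly proper modules of orders $10$, $2$ and $2$. These three nodes are the inputs of

$$y=G_1w_1+G_2w_2+G_3w_3+v,$$

where $v$ is an independent disturbance. Each $G_k$ is modelled as an FIR filter with $m$ coefficients, and the target is $G_1$.

The input spectrum has rank one, and the conditions of [1] ask for an additional excitation signal. Our results show that the given experiment determines all three modules if and only if $m\le3$, and determines the target if and only if $m\le10$. The computation is in Section 7.1.

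## 3 The modeling setup

Consider a directed graph without self-loops on a finite node set $\mathcal V$, with signals

$$w_a(t)=\sum_{b\to a}\frac{B_{ab}(q)}{A_a(q)}\,w_b(t)+x_a(t),\qquad a\in\mathcal V. \tag{1}$$

Here $q$ is the forward shift, $A_a$ is monic of degree $n_a\ge0$, and $\deg B_{ab}\le n_a-\tau_{ab}$. We call $n_a$ the *order* of node $a$, and $\tau_{ab}\in\{0,\dots,n_a\}$ the *delay* of the link $b\to a$. Write $G_{ab}=B_{ab}/A_a$ and $T=(I-G)^{-1}$.

The following assumptions hold throughout.

- The $A_a$ are stable, and $T$ is proper and stable.
- The external signals $x_a$ vanish outside a set $\mathcal X$ of *excited* nodes. The vector $x_{\mathcal X}$ is zero-mean and stationary, with a spectral density that is positive definite almost everywhere. Its components may be excitation signals or disturbances.
- Every node is reachable from $\mathcal X$. Other nodes would carry no signal and can be deleted.

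A statement holds *generically* if it holds for almost all values of the free coefficients of the $A_a$ and $B_{ab}$. We put $\mathcal N=\mathcal V\setminus\mathcal X$ and $N=\sum_{a\in\mathcal N}n_a$.

**Remark 1.** Modules with individual denominators are included. Insert a node on each link, give it the order and delay of the module, and give the original summation nodes order zero.

We use the asymptotic prediction error criterion $\bar{\mathbb E}\,\varepsilon^2(t,\theta)$ [12], and always assume that the true system is in the model set.

**Definition 1.** The data are *informative for the target module* if every minimizer of the criterion has the true target module.

## 4 Data-informativity conditions for finite model orders

### 4.1 The rank of a regressor

For $\mathcal P\subseteq\mathcal V$ and window lengths $m_k$, consider the regressor with components

$$w_k(t+\ell),\qquad k\in\mathcal P,\quad 0\le\ell<m_k .$$

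Let $r(\mathcal P)$ be the rank of its covariance matrix. Let $\mathcal L(\mathcal P)$ be the space of *relations*, that is, polynomial rows $\Delta=(\Delta_k)_{k\in\mathcal P}$ with $\deg\Delta_k<m_k$ and $\sum_k\Delta_k(q)w_k=0$. Then

$$\dim\mathcal L(\mathcal P)=\sum_{k\in\mathcal P}m_k-r(\mathcal P). \tag{2}$$

When we pass to a subset of $\mathcal P$, the remaining windows keep their lengths.

**Definition 2.** The *unrolled graph* has vertices $(a,\ell)$, with $a\in\mathcal V$ and $0\le\ell<\max_km_k$. A vertex is *free* if $a\in\mathcal X$ or $\ell<n_a$. Every other vertex $(a,\ell)$ has incoming arcs

- from $(a,\ell-h)$, for $1\le h\le n_a$;
- from $(b,\ell-h)$, for $b\to a$ and $\tau_{ab}\le h\le n_a$.

The *terminals* are the vertices $(k,\ell)$ with $k\in\mathcal P$ and $\ell<m_k$. We denote by $\lambda(\mathcal P)$ the maximum number of vertex disjoint paths from free vertices to terminals. Paths of length zero are allowed, here and below.

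The free vertices are the samples of the excited nodes and the initial conditions of the other nodes. One maximum flow computation gives $\lambda(\mathcal P)$.

**Theorem 1.** *For the network (1) and any window lengths $m_k$, generically $r(\mathcal P)=\lambda(\mathcal P)$.*

**Proof.** See Appendix B. □

**Remark 2.** The statement is false for arbitrary lag patterns. Let $w_1=(f_0+f_1q^{-1})x$ and $w_2=(g_0+g_2q^{-2})x$. The four samples $w_1(t)$, $w_1(t-2)$, $w_2(t)$, $w_2(t-1)$ can be matched to four distinct samples of $x$. Nevertheless,

$$g_0w_1(t)+g_2w_1(t-2)=f_0w_2(t)+f_1w_2(t-1)$$

for all values of the coefficients.

### 4.2 Data-informativity for a single FIR module

Let the signals $w_k$, $k\in\mathcal P$, be the inputs to the parametrized modules of

$$y=\sum_{k\in\mathcal P}G_k^0(q)w_k+H^0(q)e,$$

where $e$ is white and uncorrelated with $x$. As in [1], the contribution of known modules is subtracted beforehand. We use

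$$G_k(q,\theta)=\sum_{\ell=\delta_k}^{m-1}\theta_{k\ell}\,q^{-\ell},\qquad m_k=m-\delta_k, \tag{3}$$

with known dead times $0\le\delta_k<m$. The noise model is monic, stable, stably invertible and independently parametrized. The target is $G_i$, with $i\in\mathcal P$.

**Theorem 2.** *In this open-loop setting, the target modules of the minimizers generically form an affine space of dimension*

$$m_i-\lambda(\mathcal P)+\lambda(\mathcal P\setminus i).$$

*In particular, the data are generically informative for $G_i$ if and only if*

$$\lambda(\mathcal P)=\lambda(\mathcal P\setminus i)+m_i. \tag{4}$$

**Proof.** Put $\Delta G_k=G_k^0-G_k(\theta)$. Since $e$ and $x$ are uncorrelated, a model is a minimizer exactly when $H(\theta)=H^0$ and $\sum_k\Delta G_kw_k=0$. The latter means that $q^{m-1}\Delta G\in\mathcal L(\mathcal P)$. The projection of $\mathcal L(\mathcal P)$ onto its $i$-th component has kernel $\mathcal L(\mathcal P\setminus i)$. Now apply (2) and Theorem 1. □

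**Remark 3.** If all delays $\tau_{ab}$ vanish, Theorem 2 also holds for FIR modules with arbitrary individual lengths $m_k$ that all start at lag zero. Indeed, reversing the order of the coefficients in each equation of (1) then preserves the degree bounds. The count of relations in Appendix B therefore applies with $q^{-1}$ in place of $q$.

## 5 Path-based interpretation

The unrolled graph can be eliminated. For a path $\gamma$ in the original graph, let $\tau(\gamma)$ be the sum of its delays and $k(\gamma)$ its end node. For $\mathcal S\subseteq\mathcal V$ define

$$\rho(\mathcal S,\mathcal P)=\max_\Gamma\sum_{\gamma\in\Gamma}\big(m_{k(\gamma)}-\tau(\gamma)\big).$$

The maximum is over all families $\Gamma$ of vertex disjoint paths from $\mathcal S$ to $\mathcal P$, including the empty family. Let $\beta(\mathcal S,\mathcal P)$ be the largest size of such a family.

**Proposition 3.** *For any window lengths,*

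$$\lambda(\mathcal P)=\min_{\mathcal X\subseteq\mathcal S\subseteq\mathcal V}\Big\{\rho(\mathcal S,\mathcal P)+\sum_{a\notin\mathcal S}n_a\Big\}. \tag{5}$$

*If all delays vanish and all $m_k=m$, then $\rho(\mathcal S,\mathcal P)=m\,\beta(\mathcal S,\mathcal P)$.*

**Proof.** See Appendix C. □

The nodes in $\mathcal S$ are treated as if they were excited, and each remaining node contributes its states. The formula has the same form as Klinz's feasibility criterion for transshipments over time [13]. It can also be seen as a graph version of the behavioural formula "window length times number of inputs, plus order" [14], valid for short windows and for any subset of the signals.

**Corollary 4.** *Consider Theorem 2 with all $m_k=m$.*

*(a) If*

$$\beta(\mathcal X,\mathcal P)=\beta(\mathcal X,\mathcal P\setminus i)+1, \tag{6}$$

*then (4) holds for every $m$.*

*(b) Otherwise there is a critical order $m^*\in\{0,\dots,N\}$ such that (4) holds exactly for $m\le m^*$. For every $m$, the affine space in Theorem 2 has dimension at least $m-N$.*

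*(c) If all delays vanish, then (4) holds if and only if (6) holds with $\mathcal X$ replaced by some minimizer $\mathcal S$ of (5).*

**Proof.** We first show that

$$m\beta(\mathcal X,\mathcal P)\le\lambda(\mathcal P)\le m\beta(\mathcal X,\mathcal P)+N. \tag{7}$$

For the upper bound take $\mathcal S=\mathcal X$ in (5). For the lower bound, take a largest family of disjoint paths from $\mathcal X$ to $\mathcal P$, and let each path start at its last node in $\mathcal S$. Since $\tau_{ab}\le n_a$, the total remaining delay is at most $\sum_{a\notin\mathcal S}n_a$. This proves (7), which also applies to $\mathcal P\setminus i$.

Under (6), the dimension in Theorem 2 is therefore at most $N$ for every $m$. A relation with $\Delta_i\neq0$ would, through its shifts, make this dimension unbounded. This proves (a).

If (6) fails, its two path numbers are equal, and (7) gives the lower bound $m-N$. A relation for length $m$ is also one for length $m+1$, so (b) follows.

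For (c), a minimizer that satisfies (6) gives $\lambda(\mathcal P\setminus i)\le\lambda(\mathcal P)-m$, and the reverse inequality always holds. Conversely, assume (4) and let $\mathcal S$ minimize (5) for $\mathcal P\setminus i$. Then

$$\lambda(\mathcal P)=m\big(\beta(\mathcal S,\mathcal P\setminus i)+1\big)+\sum_{a\notin\mathcal S}n_a\ \ge\ m\beta(\mathcal S,\mathcal P)+\sum_{a\notin\mathcal S}n_a\ \ge\ \lambda(\mathcal P).$$

Hence $\mathcal S$ is a minimizer for $\mathcal P$ and satisfies (6). □

Condition (6) is the path condition for generic single module identifiability in [4], whose disconnecting set form is used in [1]. Part (c) says that, without delays, finite model order amounts to enlarging the excited set in that condition. The bound in (b) is attained by a single link $i\to k$ of order $N$, with $\mathcal X=\{i\}$ and $\mathcal P=\{i,k\}$.

## 6 Single module identification in closed loop

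### 6.1 Single module data-informativity results

Now let the output be a node $j\notin\mathcal X$ of the network, possibly lying on cycles. Its in-neighbours form the set $\mathcal D$, and

$$w_j=\sum_{k\in\mathcal D}\frac{B_{jk}}{A_j}w_k+H^0e,\qquad \tau_{jk}\ge1 .$$

The noise $e$ is white and uncorrelated with the other external signals. The target is $G_{ji}$, with $i\in\mathcal D$. The model has

$$G_{jk}(\theta)=\tilde B_k/\tilde A,\qquad \deg\tilde A=m\ge n_j,\qquad\deg\tilde B_k\le m-\tau_{jk},$$

with $\tilde A$ monic and stable. We consider two noise models.

**(U) Unrestricted.** $H^0$ is rational, monic, stable and stably invertible, and $H(\theta)$ ranges independently over all such filters. The signal $e$ is left out of the graph. Reachability is assumed from the other external signals, and we put $\mathcal K=\mathcal D$.

**(A) ARMAX.** $H^0=C/A_j$ and $H(\theta)=\tilde C/\tilde A$, where $C$ and $\tilde C$ are monic and stable of degrees $n_j$ and $m$. The signal $e$ is added to the graph as an excited node, with a single link $e\to j$ of delay zero. We put $\mathcal K=\mathcal D\cup\{e\}$. Genericity includes the free coefficients of $C$.

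In both cases take windows $m_j=m+1$ and $m_k=m+1-\tau_{jk}$ for $k\in\mathcal K$.

**Theorem 5.** *In situation (U) or (A), the data are generically informative for $G_{ji}$ if*

$$\lambda(\mathcal K\cup j)=\lambda(\mathcal K\setminus i)+m_i+n_j, \tag{8}$$

*and generically not informative for $G_{ji}$ otherwise.*

**Proof.** See Appendix D. □

The model may be overparametrized, and the other modules need not be determined.

### 6.2 Discussion

In [1], a noise source with a parametrized link to the output cannot be used for excitation. This corresponds to (U). In situation (A) that source does contribute, through the states in the feedback paths. For a single loop with a generic biproper controller of order $n_c$ and $\tau_{ji}=1$, condition (8) reduces to $n_c\ge m$, in agreement with [6].

Finite order also changes the allocation problem. Suppose that initially only $i$ is excited. Condition (6) is then met with the fewest additional signals by exciting a minimum disconnecting set from $i$ to $\mathcal P\setminus i$ that avoids $i$. This choice works by Menger's theorem. It is optimal because, under (6), a minimum disconnecting set from $\mathcal X$ to $\mathcal P\setminus i$ avoids $i$ and has at most $|\mathcal X|-1$ nodes. At finite order the problem is harder.

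**Proposition 6.** *Given a network in which only $i$ is excited and an integer $K$, it is NP-complete to decide whether exciting at most $K$ further nodes can achieve (4) with all $m_k=3$. This remains true for acyclic networks without delays and with node orders in $\{0,2\}$.*

**Proof.** See Appendix E. □

The results have limits. They concern uniqueness and give no bound on the variance, which may be large for a nearly degenerate network. They do not cover predictor modules with separately parametrized denominators, or multi-output predictors for confounded inputs. FIR modules with different largest lags are covered only under Remark 3.

## 7 Examples

### 7.1 Four-node example

In Section 2 we have $\mathcal X=\{0\}$, $\mathcal P=\{1,2,3\}$, and unit delays. Let $\mathcal S=\{0\}\cup\mathcal S'$. Then $\rho(\mathcal S,\mathcal P)=m|\mathcal S'|+m-1$ if $\mathcal S'\neq\mathcal P$, and $\rho(\mathcal S,\mathcal P)=3m$ otherwise. Formula (5), applied to $\mathcal P$ and to $\mathcal P\setminus1$, gives

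$$\lambda(\mathcal P)=\min\{3m,\ 2m+3,\ m+13\},\qquad\lambda(\mathcal P\setminus1)=\min\{2m,\ m+3\}.$$

The regressor has full rank exactly for $m\le3$. The difference of the two numbers is $\min\{m,10\}$, so the critical order for $G_1$ is $10$.

### 7.2 Layered example

Take $L$ layers of $K$ nodes, each of order $n\ge1$, without delays. Consecutive layers are completely connected, and the excited node $i$ feeds every node of the first layer. Let $\mathcal P$ consist of $i$ and the last layer. Condition (6) needs $K$ additional signals.

If $\mathcal S$ consists of $i$ and any $\sigma$ other nodes, then

$$\beta(\mathcal S,\mathcal P)=1+\min\{K,\sigma\},\qquad\beta(\mathcal S,\mathcal P\setminus i)=\min\{K,\sigma+1\}.$$

With $s<K$ additional signals, placed anywhere, (5) gives

$$\lambda(\mathcal P)=m+\min\{Km,\ sm+n(KL-s)\},$$

$$\lambda(\mathcal P\setminus i)=\min\{Km,\ (s+1)m+n(KL-s)\}.$$

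Hence (4) holds exactly when $(K-s)m\le n(KL-s)$. For $m\le nL$ no additional signal is needed, however large $K$ is. For $m>nL$ the smallest sufficient number is

$$\left\lceil K\,\frac{m-nL}{m-n}\right\rceil,$$

which reaches $K$ as $m$ grows.

### 7.3 Closed-loop example

Take links $j\to h$, $h\to1$ and $h\to2$ without delay, and links $1\to j$ and $2\to j$ with unit delay. The nodes $h,1,2$ have order $n$. The only external signal is the noise $e$ at $j$. We use the ARMAX model (A) with target $G_{j1}$. Formula (5) gives

$$\lambda(\{e,j,1,2\})=m+1+n_j+\min\{2m,3n\},$$

$$\lambda(\{e,2\})=m+1+\min\{m,\ n_j+3n\}.$$

For $m\ge n_j$, the data are therefore generically informative for the target exactly when $2m\le3n$.

## 8 Conclusions

For generic rational networks with given orders and delays, single module data-informativity in the FIR and common-denominator model sets considered here is decided by two maximum flow computations. The states of the network act as sources of excitation of limited capacity. For FIR models of equal length this yields a critical order, which is infinite exactly when the known path condition holds. Up to that order an experiment can succeed with far fewer external signals, although the best allocation is NP-hard to find.

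## Appendix A. Two lemmas on polynomial matrices

Let $M(z)$ have row set $\mathcal A$ and column set $\mathcal B$. For $(a,b)$ in a set $\mathcal E$, the entry $M_{ab}$ is a polynomial of degree at most $d_{ab}\ge0$. All its coefficients are independent free parameters. The other entries are zero.

For a vector $s$ of nonnegative integers, let $|s|$ be the sum of its entries. Let $F(s)$ be the space of polynomial rows $f$ with $\deg f_a<s_a$, so that $\dim F(s)=|s|$.

A *profile* is a pair $c=(s,p)\in\mathbb Z_{\ge0}^{\mathcal A}\times\mathbb Z_{\ge0}^{\mathcal B}$ such that

$$p_b\ge s_a+d_{ab}\quad\text{whenever }(a,b)\in\mathcal E\text{ and }s_a>0 .$$

For a profile, $f\mapsto fM$ maps $F(s)$ into $F(p)$. Its *excess* is $\operatorname{ex}(c)=|s|-|p|$. Profiles are ordered componentwise.

**Lemma 7.** *For every $\alpha\in\mathbb Z_{\ge0}^{\mathcal A}$, generically*

$$\dim\{f\in F(\alpha):fM=0\}=\max\{\operatorname{ex}(s,p):(s,p)\text{ a profile},\ s\le\alpha\}.$$

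**Proof.** We first prove the following claim. Splitting at a tight profile follows the Halmos–Vaughan proof of Hall's theorem [15]. When no splitting is possible, we lower a degree.

*Claim. Let $c=(s,p)\le c'=(s',p')$ be profiles. Suppose that every profile between them, including $c'$, has excess at most $\operatorname{ex}(c)$. Then the induced map $F(s')/F(s)\to F(p')/F(p)$ is generically injective.*

We use induction on $|s'-s|+|p'-p|+\sum d_{ab}$. The case $c=c'$ is trivial. Injectivity for one choice of coefficients implies generic injectivity.

*Case 1: some profile $c''$ between $c$ and $c'$, different from both, has excess $\operatorname{ex}(c)$.*

The pairs $(c,c'')$ and $(c'',c')$ both satisfy the hypothesis. Their maps are generically injective by induction. They are the diagonal blocks of a block triangular form of the map for $(c,c')$, which is therefore generically injective.

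*Case 2: Case 1 does not apply, and some $d_{ab}\ge1$.*

Lower this one bound by one. Both $c$ and $c'$ remain profiles. If the hypothesis of the claim still holds, induction gives injectivity with the top coefficient of $M_{ab}$ set to zero, and we are done.

Otherwise there is a profile $\hat c=(\hat s,\hat p)$ for the lowered bounds, lying between $c$ and $c'$, with $\operatorname{ex}(\hat c)>\operatorname{ex}(c)$. It is not a profile for the original bounds. Hence

$$\hat s_a>0,\qquad \hat p_b=\hat s_a+d_{ab}-1 .$$

Raise $\hat p_b$ by one. The result is a profile for the original bounds. It is at most $c'$, because $p'_b\ge s'_a+d_{ab}\ge\hat p_b+1$. Its excess is at least, and hence equal to, $\operatorname{ex}(c)$. It differs from $c$, because $\hat p_b\ge p_b$. As Case 1 does not apply, it equals $c'$.

Next, $s_a<\hat s_a$. Otherwise $s_a=\hat s_a>0$ would give $p_b\ge\hat s_a+d_{ab}>\hat p_b$. So we may instead lower $\hat s_a$ by one in $\hat c$. This also gives a profile for the original bounds between $c$ and $c'$. Its excess is $\operatorname{ex}(c')=\operatorname{ex}(c)$, and it differs from $c'$, so it equals $c$.

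Thus $c'$ arises from $c$ by raising $s_a$ and $p_b$ by one, and $p'_b=s'_a+d_{ab}$. Both quotient spaces are one-dimensional. The induced map is multiplication by the top coefficient of $M_{ab}$, which is generically nonzero.

*Case 3: all $d_{ab}=0$.*

Now $M$ is constant, and a profile is a pair with $p_b\ge s_a$ on $\mathcal E$. The induced map is the direct sum, over the powers $z^k$, of the submatrices with rows and columns

$$\mathcal A_k=\{a:s_a\le k<s'_a\},\qquad\mathcal B_k=\{b:p_b\le k<p'_b\}.$$

By Hall's theorem, each submatrix generically has full row rank unless some $Z\subseteq\mathcal A_k$ has fewer than $|Z|$ neighbours in $\mathcal B_k$. Suppose such a set exists. Take $k$ smallest, and then $Z$ minimal under inclusion. Put $Z_0=\{a\in Z:s_a=k\}$.

Suppose $Z_0\neq Z$, so that $Z\setminus Z_0$ is a nonempty subset of $\mathcal A_{k-1}$. By minimality, $Z_0$ has at least $|Z_0|$ neighbours in $\mathcal B_k$. These have $p_b\ge k$, so they are not in $\mathcal B_{k-1}$. Every neighbour of $Z\setminus Z_0$ in $\mathcal B_{k-1}$ has $p'_b>k$, so it also lies in $\mathcal B_k$. Hence $Z\setminus Z_0$ has fewer than $|Z|-|Z_0|$ neighbours in $\mathcal B_{k-1}$. This contradicts the choice of $k$.

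Therefore $s_a=k$ on $Z$, and every neighbour $b$ of $Z$ has $p_b\ge k$ and $p'_b>k$. Raise $s$ by one on $Z$, and raise $p$ by one on the neighbours with $p_b=k$, which are exactly those in $\mathcal B_k$. This gives a profile between $c$ and $c'$ with excess larger than $\operatorname{ex}(c)$, a contradiction. The claim is proved.

Let $\nu(\alpha)$ be the generic dimension in the lemma, and $\kappa(\alpha)$ the maximal excess. Counting dimensions gives $\nu(\alpha)\ge\kappa(\alpha)\ge0$. We prove $\nu(\alpha)\le\kappa(\alpha)$ by induction on $|\alpha|$.

Choose a maximizing profile $c=(s,p)$ with $|s|$ smallest. Apply the claim to $c$ and $c'=(\alpha,p')$, with $p'$ large. It shows that the kernel on $F(\alpha)$ generically lies in $F(s)$, so $\nu(\alpha)=\nu(s)$. If $s=0$ we are done. Otherwise lower a positive entry of $s$ by one to get $s^-$. The choice of $s$ gives $\kappa(s^-)\le\kappa(\alpha)-1$. Hence

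$$\nu(s)\le\nu(s^-)+1\le\kappa(s^-)+1\le\kappa(\alpha).\qquad\square$$

Next, let $R(z)$ be the $\mathcal N\times\mathcal V$ matrix with $R_{aa}=A_a$, with $R_{ab}=-B_{ab}$ for $b\to a$, and with zeros elsewhere. The following is a structural controllability statement, proved here for completeness.

**Lemma 8.** *Generically, $R(z)$ has full row rank at every $z\in\mathbb C$.*

**Proof.** By reachability there is a spanning forest whose roots are the nodes of $\mathcal X$. Set $B_{ab}=1$ on its links and $B_{ab}=0$ elsewhere, and choose the $A_a$ pairwise coprime.

Suppose $fR(z_0)=0$ with $f\neq0$. Take a node of least depth in the support of $f$, and let $b$ be its parent. Column $b$ forces a second child of $b$ into the support. In the subtree of each of these two children, take a support node $a$ of greatest depth. Column $a$ gives $A_a(z_0)=0$. Two different polynomials $A_a$ then share a root, a contradiction.

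In this example, $\det R_{\mathcal N\mathcal N}$ has degree exactly $N$, which is the degree bound for all maximal minors. Some fixed real linear combination of the maximal minors is coprime to it. The resultant of these two polynomials, with formal degrees $N$, is thus a nonzero polynomial in the coefficients of the network. Where it does not vanish, $R$ has full row rank everywhere. If $N=0$, use $\det R_{\mathcal N\mathcal N}$ itself. □

## Appendix B. Proof of Theorem 1

Extend $\Delta$ and the lengths $m_k$ by zero outside $\mathcal P$.

*Step 1: relations as polynomial rows.* Since the spectrum of $x_{\mathcal X}$ is positive definite, $\Delta$ is a relation exactly when $(\Delta T)_{\mathcal X}=0$. Writing $\Delta=(\Delta T)(I-G)$, this is equivalent to $\Delta=fR$ for a rational row $f$.

By Lemma 8, $f$ is unique. It is also polynomial, since at a pole $z_0$ its leading Laurent coefficient would annihilate $R(z_0)$. Thus $\mathcal L(\mathcal P)$ is isomorphic to the space of polynomial solutions of

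$$\begin{bmatrix}f&\Delta_{\mathcal P}\end{bmatrix}\begin{bmatrix}R\\-I_{\mathcal P\mathcal V}\end{bmatrix}=0,\qquad\deg\Delta_k<m_k,$$

where $I_{\mathcal P\mathcal V}$ consists of the rows of the identity indexed by $\mathcal P$.

*Step 2: their number.* Multiplying each row of this matrix by a free nonzero constant preserves the dimension and makes all coefficients free. Apply Lemma 7, letting the degree bounds on $f$ tend to infinity. Both sides stabilize, since the dimension is at most $\sum_km_k$.

For a given $p\in\mathbb Z_{\ge0}^{\mathcal V}$, put

$$\mu_a(p)=\min\Big\{p_a,\ \min_{b\to a}(p_b+\tau_{ab})\Big\}.$$

The largest admissible entries of $s$ are $(\mu_a(p)-n_a)_+$ for the rows of $R$, and $\min\{m_k,p_k\}$ for the other rows. Here $(u)_+=\max\{u,0\}$. With (2) this gives

$$r(\mathcal P)=\min_p\Big\{\sum_b\max\{p_b,m_b\}-\sum_{a\in\mathcal N}(\mu_a(p)-n_a)_+\Big\}.$$

Raising $p_b$ to $m_b$ does not increase this expression. Therefore

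$$r(\mathcal P)=\min_{p:\ p_b\ge m_b\ \forall b}\Big\{\sum_bp_b-\sum_{a\in\mathcal N}(\mu_a(p)-n_a)_+\Big\}. \tag{9}$$

*Step 3: $\lambda\le r$.* For a minimizer $p$ of (9), let

$$U=\{(b,\ell):0\le\ell<p_b\},\qquad J=\{(a,\ell):a\in\mathcal N,\ n_a\le\ell<\mu_a(p)\}.$$

Then $J\subseteq U$ and $|U\setminus J|=r(\mathcal P)$. All terminals lie in $U$. In the unrolled graph, no vertex of $J$ is free, and all in-neighbours of vertices in $J$ lie in $U$. Following a path backwards from its terminal to its free vertex, we must therefore meet $U\setminus J$. Hence $\lambda(\mathcal P)\le r(\mathcal P)$.

*Step 4: $r\le\lambda$.* By Menger's theorem, some set $W$ of $\lambda(\mathcal P)$ vertices meets all paths from free vertices to terminals. Let $Z$ be the set of vertices outside $W$ that can reach a terminal while avoiding $W$.

No vertex of $Z$ is free, and the in-neighbours of $Z$ lie in $Z\cup W$. The equations (1) for the samples in $Z$ are block triangular in time. Their diagonal blocks are principal submatrices of $I-G(\infty)$, which are generically invertible. All terminal samples are thus linear combinations of the samples in $W$, and $r(\mathcal P)\le\lambda(\mathcal P)$. □

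## Appendix C. Proof of Proposition 3

By Theorem 1, the right-hand side of (9) equals $\lambda(\mathcal P)$. Use $-(u)_+=\min\{0,-u\}$, and let $\mathcal V\setminus\mathcal S$ be the set of nodes of $\mathcal N$ for which the second option is chosen. It remains to show that $\rho(\mathcal S,\mathcal P)$ is the value of the integer program

$$\min\ \sum_bp_b-\sum_{a\notin\mathcal S}\mu_a\quad\text{subject to}\quad p_b\ge m_b,\quad\mu_a\le p_a,\quad\mu_a\le p_b+\tau_{ab}\ \ (b\to a).$$

This is the dual of the following assignment problem. Each $a\notin\mathcal S$ selects either itself, at cost zero, or an in-neighbour $b$, at cost $\tau_{ab}$. No node is selected twice. Each unselected node $b$ earns $m_b$, and earnings minus costs are maximized. By total unimodularity, the two problems have the same value.

An assignment partitions $\mathcal V$ into self-selections, cycles, and paths that start in $\mathcal S$ and end at unselected nodes. Cycles and paths ending outside $\mathcal P$ contribute at most zero. So the value is at most $\rho(\mathcal S,\mathcal P)$.

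Conversely, take a family attaining $\rho(\mathcal S,\mathcal P)$, and let each path start at its last node in $\mathcal S$. Let each later node on a path select its predecessor, and let all other nodes outside $\mathcal S$ select themselves. This assignment has value at least $\rho(\mathcal S,\mathcal P)$. The last statement of the proposition follows from the definition of $\rho$. □

## Appendix D. Proof of Theorem 5

The modules into $j$ are strictly proper and the noise models are monic. Hence $\varepsilon(t,\theta)-e(t)$ is uncorrelated with $e(t)$, and a model is a minimizer exactly when $\varepsilon=e$.

Associate with a model the polynomial row $\sigma$ with $\sigma_j=\tilde A$ and $\sigma_k=-\tilde B_k$ for $k\in\mathcal D$. In case (A), add $\sigma_e=-\tilde C$. Let $\sigma^0$ be the corresponding row of true polynomials, and write $\mathcal L=\mathcal L(\mathcal K\cup j)$.

In case (A), $\varepsilon=e$ means precisely that $\sigma\in\mathcal L$. In case (U), with $\Delta G=G_{j\mathcal D}-G_{j\mathcal D}(\theta)$,

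$$\varepsilon=H(\theta)^{-1}\big[\Delta G\,T_{\mathcal D\mathcal X}\,x_{\mathcal X}+(1+\Delta G\,T_{\mathcal Dj})H^0e\big].$$

So $\varepsilon=e$ exactly when $\sigma\in\mathcal L$ for the network without $e$, and

$$H(\theta)=(1+\Delta G\,T_{\mathcal Dj})H^0. \tag{10}$$

Conversely, every element of $\mathcal L$ near $q^{m-n_j}\sigma^0$ defines a minimizer, after scaling to make $\tilde A$ monic. Stability of $\tilde A$, and of $\tilde C$ in case (A), follows by continuity. In case (A), correlating the relation with $e(t+m)$ shows that $\tilde C$ is monic. In case (U), $\Delta G$ is small, stable and strictly proper, so (10) defines an admissible noise model.

The target module of a model is correct exactly when its row lies in the subspace

$$\mathcal L_0=\{\sigma\in\mathcal L:\sigma_jB_{ji}+\sigma_iA_j=0\}.$$

A proper subspace of $\mathcal L$ contains no open subset of $\mathcal L$. The data are therefore informative exactly when $\mathcal L_0=\mathcal L$.

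Generically, $A_j$ and $B_{ji}$ are coprime. Any $\sigma\in\mathcal L_0$ then has $(\sigma_j,\sigma_i)=g\,(A_j,-B_{ji})$ for a polynomial $g$ of degree at most $m-n_j$. For every such $g$ we have $g\sigma^0\in\mathcal L_0$. Consequently,

$$\mathcal L_0=\{g\sigma^0:\deg g\le m-n_j\}\oplus\mathcal L(\mathcal K\setminus i).$$

By (2),

$$\dim\mathcal L-\dim\mathcal L_0=m_i+n_j-r(\mathcal K\cup j)+r(\mathcal K\setminus i).$$

Theorem 1 now gives (8). It applies in case (A) because rescaling $e$ frees the leading coefficient of $C$ without changing any rank. □

## Appendix E. Proof of Proposition 6

Membership in NP follows from the maximum flow test. We reduce from exact cover by 3-sets [16], with $3K$ elements and a family of triples.

Create a node of order zero for each triple, fed by $i$. Create a node of order two for each element, fed by $i$ and by the triples that contain it. All delays are zero, and $\mathcal P$ consists of $i$ and the elements.

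Suppose that neither an element $u$ nor any triple containing it is excited. Then $A_uw_u=Bw_i$, where $\deg B\le2$ and generically $B\neq0$. This relation involves the target input, so (4) fails. Achieving (4) with $K$ signals thus requires covering $3K$ elements by $K$ triples or single elements. This is possible only with an exact cover.

Conversely, excite the triples of an exact cover. The vertices $(i,\ell)$, $(u,0)$ and $(u,1)$ are free terminals. The three free vertices of each chosen triple can be matched to the terminals $(u,2)$ of its three elements. Hence $\lambda(\mathcal P)=3|\mathcal P|$, which implies (4). □
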